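# The worst-case order of calmness of efficient solution maps in polynomial vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong, Kruger and Yao derived calmness of the efficient solution map from three hypotheses: local closedness of the efficient front, a Lipschitz condition in the parameter, and positivity of a coderivative constant. We determine how much survives when the third is deleted and the first is relaxed to a necessary density condition. We treat the componentwise order and a coercive polynomial nominal objective with $m$ components, $n$ variables and degree at most $d$. With $\mu=\min\{m,n\}$, the solution map is Hölder calm of order $(32d)^{-(n+3)\mu}$. For $m\ge2$, $n\ge50$ and $d\ge10$ we construct problems in this class that admit no order above $(\lfloor d/2\rfloor-3)^{-(n-7\sqrt n)\mu}$. The optimal order is therefore $d^{-(1+o(1))n\mu}$ as $n,d\to\infty$. When $m=o(n)$, this remains true for problems with closed fronts.

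**Key words.** Parametric vector optimization, efficient solution map, Hölder calmness, Łojasiewicz inequality, lower bound.

**AMS subject classifications.** 90C29, 90C31, 49J52, 14P10.

## 1 Introduction

This paper asks how unstable the efficient solutions of a polynomial problem can be when its efficient values are stable. We begin with the setting.

Let $P$ be a metric space, let $f:P\times\mathbb R^n\to\mathbb R^m$, and order $\mathbb R^m$ componentwise. The *efficient front* $\mathcal F(p)$ is the set of minimal elements of $f(p,\mathbb R^n)$. The *efficient solution map* is
$$\mathcal S(p):=\{x\mid 0\in H(p,x)\},\qquad H(p,x):=\mathcal F(p)-f(p,x).$$
Fix $\bar p\in P$ and $\bar x\in\mathcal S(\bar p)$, and put $g:=f(\bar p,\cdot)$.

**Definition 1.1** The map $\mathcal S$ is *calm of order* $\alpha>0$ at $(\bar p,\bar x)$ if, for some $C$,
$$\operatorname{dist}(x,\mathcal S(\bar p))\le C\operatorname{dist}(p,\bar p)^\alpha$$
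whenever $x\in\mathcal S(p)$ and $(p,x)$ is near $(\bar p,\bar x)$.

Chuong, Kruger and Yao [5, Theorem 3.5] obtain order one under three hypotheses: $\mathcal F(\bar p)$ is closed around $g(\bar x)$ (this is their condition (i) for continuous $g$), condition (A3) below holds, and a coderivative constant of $H(\bar p,\cdot)$ is positive. For smooth $g$ the last hypothesis forces $\bar x\in\operatorname{int}\mathcal S(\bar p)$; see Remark 3.3. We therefore delete it and ask which order remains. Our assumptions are:

- **(A1)** $g$ is polynomial of degree at most $d$, and $\max_i g_i(x)\to\infty$ as $\|x\|\to\infty$.
- **(A2)** The sets $g^{-1}(\operatorname{cl}\mathcal F(\bar p))$ and $\operatorname{cl}\mathcal S(\bar p)$ coincide near $\bar x$.
- **(A3)** For some $\ell$, one has $H(p,x)\subset H(\bar p,x)+\ell\operatorname{dist}(p,\bar p)\mathbb B$ for all $(p,x)$ near $(\bar p,\bar x)$, where $\mathbb B$ is the closed unit ball.

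Local closedness of the front implies (A2). Let $N(m,n,d)$ be the infimum of all $N\ge1$ such that (A1)–(A3) always imply calmness of order $1/N$. With $\mu:=\min\{m,n\}$, we prove for $m\ge2$, $n\ge50$ and $d\ge10$ that
$$(\lfloor d/2\rfloor-3)^{(n-7\sqrt n)\mu}\ \le\ N(m,n,d)\ \le\ (32d)^{(n+3)\mu}.\tag{1.1}$$
Thus each objective costs a factor of roughly $d^n$, until there are $n$ of them. The examples giving the lower bound are polynomial in a single real parameter. In one family the front is a Lipschitz hypersurface, and in the other it does not depend on the parameter at all.

Sufficient conditions for Hölder stability of vector problems are given, for example, in [2, 10]. For one polynomial objective, the gradient inequality of D'Acunto and Kurdyka [7] gives $N(1,n,d)\le d(3d-3)^{n-1}$, and the classical chain $x_{i+1}=x_i^q$ shows that growth like $d^n$ occurs; see [1, 12]. Pham, Truong and Yao [17] used [7] to obtain weak sharp minima with explicit exponents for polynomial vector problems.

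Applying [7] to $\|g-z\|^2$ controls the distance to a *single* fibre $g^{-1}(z)$ with order $d^{-O(n)}$, whatever $m$ is. By (1.1), this does not extend to the whole front. The general estimates of Basu and Mohammad-Nezhad [1] apply to the front only after quantifier elimination has raised the degrees, and those of Li, Mordukhovich, Nghia and Pham [14] concern supremum functions. We know of no earlier lower bound for our problem beyond the scalar one.

The upper bound follows the scheme of [5]: a dual estimate, then Ekeland's principle. It also uses Henig's dilated cones [9], Lagrangians with several copies of the variable as in [14], Kurdyka's finite-length argument [13], and a degree count for minimal values in the spirit of [11]. For the lower bound, many competing branches reuse the same variables. Each branch excludes a region by means of a classical chain, and an efficient solution must avoid all these regions at once.

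Section 2 contains the auxiliary results. In Section 3 we prove the upper bound and then construct the examples.

## 2 Preliminaries and auxiliary results

Norms are Euclidean unless indicated otherwise, $A^*$ is the transpose of $A$, and $\mathbf 1=(1,\dots,1)$. A point of $\mathbb R^m$ is *strictly dominated* if some value of the objective is smaller in every component. Such a point lies outside the closure of the front.

We use the standard facts of semialgebraic geometry [3]: the Tarski–Seidenberg theorem, semialgebraic choice, $C^1$ cell decomposition and Puiseux expansions. The symbol $\partial$ denotes Clarke's subdifferential [6]. We also need two published results.

- *Sard's theorem* [4]. A locally Lipschitz semialgebraic function $\psi$ takes finitely many values on $\{x\mid 0\in\partial\psi(x)\}$.
- *Bézout's theorem* [16]. Over an algebraically closed field of characteristic zero, consider $a+b$ polynomial equations in $a+b$ unknowns, each of degree at most $D_1$ in the first $a$ unknowns and at most $D_2$ in the others. They have at most $\binom{a+b}{b}D_1^aD_2^b$ isolated solutions.

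The first lemma is a gradient inequality on constraint sets that may degenerate. Neither a constraint qualification nor a bound on the multipliers is assumed.

**Lemma 2.1** *Let $h(\xi)$ and $\varphi(t,\xi)=(\varphi_1,\dots,\varphi_k)(t,\xi)$ be real polynomials of degree at most $D\ge2$ in $\xi\in\mathbb R^M$, where $t\in\mathbb R$. Put*
$$G(t,\xi,\lambda):=\nabla h(\xi)+\sum_i\lambda_i\nabla_\xi\varphi_i(t,\xi).$$
*Let $R>0$ and $B\ge(16D)^{M+1}$. There are $c,\varepsilon_0>0$ with the following property. If $t_l\downarrow0$, $\|\xi_l\|\le R$, $\varphi(t_l,\xi_l)=0$, $h(\xi_l)\to\varepsilon\in(0,\varepsilon_0)$ and $\lambda_l\in\mathbb R^k$, then*
$$\liminf_l\|G(t_l,\xi_l,\lambda_l)\|^2\ge c\,\varepsilon^{2-1/B}.$$

**Proof.** Any linear combination of the vectors $\nabla_\xi\varphi_i$ is a combination of at most $M$ of them. By treating the finitely many subfamilies separately, we may assume $k\le M$. For $\varepsilon,t\in(0,1)$ define the semialgebraic function
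$$\gamma(\varepsilon,t):=\min\Big\{1,\ \inf\big\{\|G(t,\xi,\lambda)\|^2\ \big|\ \|\xi\|\le R,\ \varphi(t,\xi)=0,\ h(\xi)=\varepsilon,\ \lambda\in\mathbb R^k\big\}\Big\}.$$

*Step 1: an equation for $\gamma$.* Introduce a scalar variable $\xi_0$, write $\zeta=(\xi,\xi_0,\lambda)$, and consider
$$\Gamma(\zeta):=\|G\|^2+\sigma\|\lambda\|^2+\tau^{-1}\big[\|\varphi\|^2+(h-\varepsilon)^2+(\|\xi\|^2+\xi_0^2-R^2)^2\big]+\langle a,\zeta\rangle$$
with parameters $\pi=(\varepsilon,t,\sigma,\tau,a)$.

First regard $\pi$ as indeterminates. The system $\nabla\Gamma=0$ defines the generic fibre, over $-a$, of a polynomial map between spaces of equal dimension. It therefore has finitely many solutions over the algebraic closure of $\mathbb R(\pi)$. Its equations have degree at most $2D$ in $(\xi,\xi_0)$ and at most $2$ in $\lambda$. So the number of solutions is at most
$$\binom{M+1+k}{k}(2D)^{M+1}2^k\le(16D)^{M+1}\le B.$$
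The product of $\theta-\Gamma(\zeta)$ over all solutions belongs to $\mathbb R(\pi)[\theta]$. After substituting $\theta=\Gamma$, a power of it lies in the ideal generated by $\nabla\Gamma$, by the Nullstellensatz. Clearing denominators gives a nonzero real polynomial $\widetilde Q(\pi,\theta)$, of degree at most $B$ in $\theta$, that vanishes at every critical value of $\Gamma$ for every real $\pi$ with $\tau\ne0$. For $\sigma,\tau>0$ the function $\Gamma$ is coercive, so $\widetilde Q(\pi,\min\Gamma)=0$.

Now let the coordinates of $a$, then $\tau$, and then $\sigma$ tend to zero, one at a time. If $\gamma(\varepsilon,t)<1$, the successive limits of $\min\Gamma$ are finite and the last is $\gamma(\varepsilon,t)$. Before each passage, divide the polynomial by the highest power of the relevant variable that divides it, so that its limit is nonzero. We obtain a polynomial $Q$ with $\deg_\theta Q\le B$ and
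$$Q(\varepsilon,t,\gamma(\varepsilon,t))=0\quad\text{whenever }\gamma(\varepsilon,t)<1.$$
After division by a power of $t$, the polynomial $Q_0(\varepsilon,\theta):=Q(\varepsilon,0,\theta)$ is nonzero.

*Step 2: an integral bound.* On $\{\gamma<1\}$ choose feasible semialgebraic selections $\xi(\varepsilon,t)$ and $\lambda(\varepsilon,t)$ with $\|G\|^2\le\gamma+t$. By cell decomposition, the domain of $\xi(\cdot,t)$ consists of finitely many points and of intervals on which its coordinates are $C^1$ and monotone. The number of intervals is bounded independently of $t$. Hence $\int\|\partial\xi/\partial\varepsilon\|\,d\varepsilon$ is bounded independently of $t$.

Differentiating $h(\xi)=\varepsilon$ and $\varphi(t,\xi)=0$ gives $\langle G,\partial\xi/\partial\varepsilon\rangle=1$. Therefore
$$\sup_{0<t<1}\int_0^1(\gamma(\varepsilon,t)+t)^{-1/2}\,d\varepsilon<\infty.\tag{2.1}$$

*Step 3: the limit $t\downarrow0$.* By cell decomposition, $\gamma$ is continuous on a set $\{0<\varepsilon<\varepsilon_0,\ 0<t<\delta(\varepsilon)\}$ with $\delta$ continuous and positive. Its cluster set at $(\varepsilon,0)$ is thus an interval. This interval lies in $\{1\}\cup\{\theta\mid Q_0(\varepsilon,\theta)=0\}$, which is finite for small $\varepsilon$. So
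$$\gamma_0(\varepsilon):=\lim_{\varepsilon'\to\varepsilon,\ t\downarrow0}\gamma(\varepsilon',t)$$
exists for small $\varepsilon>0$, and it is semialgebraic.

By (2.1) and Fatou's lemma, $\gamma_0^{-1/2}$ is integrable near zero. Consequently $\gamma_0(\varepsilon)\sim c_0\varepsilon^\beta$ with $c_0>0$ and $\beta<2$. Either $\gamma_0\equiv1$ near zero, or $Q_0(\varepsilon,\gamma_0(\varepsilon))\equiv0$ there. In the second case two distinct monomials of $Q_0$ must have the same order along $\theta=\gamma_0(\varepsilon)$, so $\beta$ is rational with denominator at most $B$. In both cases $\beta\le2-1/B$, and the lemma follows. □

The next lemma combines several problems, which we call *sheets*, into one polynomial problem.

**Lemma 2.2** *Let $g^j:[0,1]\times\mathbb R^{n-\nu}\to\mathbb R^m$, $j\in J$, be polynomial maps of degree at most $2q$ in the second argument, where $1\le|J|\le\binom\nu2$. There are a finite set $A\subset\mathbb R^\nu$, a surjection $j:A\to J$, and a polynomial map $f(p,s,y)$ of degree at most $2q+6$ in $(s,y)\in\mathbb R^\nu\times\mathbb R^{n-\nu}$ such that*
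$$f(p,a,y)=g^{j(a)}(p,y),\qquad f(p,s,y)\ge g^{j(a)}(p,y)+\|s-a\|^2\mathbf 1$$
*for all $p\in[0,1]$, all $(s,y)$, and every $a\in A$ nearest to $s$.*

**Proof.** Let $A$ consist of the 0–1 vectors with exactly two ones, and choose any surjection $j$. Put
$$L_a(s):=\prod_{i:\,a_i=1}(3s_i^2-2s_i^3),\qquad \Sigma(s):=(1+\|s\|^2)\Big[\sum_i(s_i^2-s_i)^2+\Big(\sum_i s_i-2\Big)^2\Big].$$
On $A$, the polynomial $L_a$ is the indicator of $a$ and has zero gradient. The polynomial $\Sigma$ vanishes exactly on $A$, has positive definite Hessian there, and grows like $\|s\|^6$. Hence there is $C$ such that, for $a$ nearest to $s$ and all $a'\in A$,
$$|L_{a'}(s)-L_{a'}(a)|+\|s-a\|^2\le C\,\Sigma(s).$$
Since $\|g^j(p,y)\|=O((1+\|y\|^2)^q)$, the map
$$f(p,s,y):=\sum_{a\in A}L_a(s)g^{j(a)}(p,y)+C'\,\Sigma(s)(1+\|y\|^2)^q\,\mathbf 1$$
has the required properties when $C'$ is large. □

All values of $f$ with $s\notin A$ are strictly dominated. Thus $\mathcal F(p)$ is the set of minimal points of the union of the images of the sheets. If all sheets are coercive in the sense of (A1), so is $f$. A sheet with fewer than $n-\nu$ variables is first padded by adding $\|y'\|^2\mathbf 1$ in new variables $y'$; values with $y'\neq0$ are again strictly dominated.

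**Lemma 2.3** *Let $q\ge2$ and $r\ge1$ be integers. For $a\in\mathbb R$ and $y\in\mathbb R^r$ put $y_0:=a$ and*
$$W(a,y):=64\sum_{i=1}^r(y_i-y_{i-1}^q)^2+y_r^4-y_r^2,\qquad \omega(a):=-\min_yW(a,y).$$
*Then $W\ge-1/4$, the sublevel sets of $W$ are bounded, and $\max\{\omega,0\}$ is Lipschitz with compact support. Moreover,*
$$\tfrac12a^{2q^r}\le\omega(a)\le2a^{2q^r}\qquad(|a|\le1/4).\tag{2.2}$$

**Proof.** Clearly $W\ge-1/4$. An upper bound on $W$ bounds $y_r$, and then $y_{r-1},\dots,y_0$ in turn. So $\omega$ is locally Lipschitz and is negative for large $|a|$. The choice $y_i=a^{q^i}$ gives the left inequality in (2.2).

For the right inequality, suppose $|a|\le1/4$ and $W(a,y)<0$. Then $|y_r|<1$ and $|y_i-y_{i-1}^q|\le|y_r|/8$. By induction, $|y_i|\le1/4$ for all $i$. The $q$th power is $\frac12$-Lipschitz on $[-\frac14,\frac14]$, so a second induction gives $|y_i-a^{q^i}|\le|y_r|/4$. Hence $|y_r|\le\frac43|a|^{q^r}$ and $W\ge-y_r^2\ge-2a^{2q^r}$. □

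## 3 Hölder calmness of the efficient solution map

We first show that a Hölder version of the nearest-point coderivative condition in [5, (3.25)] holds automatically under (A1). Throughout this section,
$$Z:=\operatorname{cl}\mathcal F(\bar p),\qquad B:=(32d)^{(n+3)\mu}.$$

**Theorem 3.1** *Assume (A1). There is $c>0$ such that*
$$\|\nabla g(x)^*(g(x)-z)\|\ge c\,\|g(x)-z\|^{2-1/B}\tag{3.1}$$
*for every $x$ near $\bar x$ and every point $z\in Z$ nearest to $g(x)$.*

**Proof.** We may assume $g(\bar x)=0$. Choose a closed ball $\Omega$ such that $\max_ig_i>10$ outside its interior.

*Step 1: approximation of the front.* For $t\ge0$ let $T_t:=I+t\mathbf 1\mathbf 1^*$, a symmetric invertible matrix, and put
$$\Psi_t(z):=\max_{y\in\Omega}\ \min_i\,\big(T_t(z-g(y))\big)_i .$$
This function is Lipschitz in $z$ and semialgebraic in $(t,z)$. For $t=0$ and $\|z\|\le2$, the point $y=\bar x$ gives a value at least $-2$, while boundary points of $\Omega$ give at most $-8$. So for small $t$ and $\|z\|\le2$ all maximizers are interior.

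By Sard's theorem, the pairs $(t,v)$ such that $v$ is a Clarke critical value of $\Psi_t\circ g$ form a semialgebraic set of dimension at most one. We can therefore fix an integer $L\ge2$ such that $t^L$ is not a critical value for any small $t>0$. Define the compact sets
$$Z_t:=\{g(y)\mid y\in\Omega,\ \Psi_t(g(y))\le t^L\}.$$
They have two properties.

(a) *If $z\in Z_t$ and $\|z\|\le2$, then $\operatorname{dist}(z,Z)\le t$.* Minimizing $\sum_ig_i$ over the compact set $\{g\le z\}\subset\Omega$ yields an efficient value $z'\le z$. Then $t\|z-z'\|_1\le\Psi_t(z)\le t^L$.

(b) *If $z\in Z$ and $\|z\|<2$, then $\operatorname{dist}(z,Z_t)\to0$ as $t\downarrow0$.* It suffices to treat $z\in\mathcal F(\bar p)$. Let $y_t$ be a maximizer for $\Psi_t(z)$. Maximality gives $\Psi_t(g(y_t))\le0$, so $g(y_t)\in Z_t$. Also $T_t(z-g(y_t))\ge0$, because $\Psi_t(z)\ge0$. Every cluster point of $g(y_t)$ is thus a value of $g$ that is at most $z$, and so equals $z$.

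*Step 2: normals to $Z_t$.* Let $C_t(z)$ be the set of vectors $\eta=T_t\lambda$, $\lambda\in\mathbb R^m$, for which there are $y\in\Omega$ and $\kappa\in\{0,1\}$ with
$$\nabla g(y)^*\eta=0,\qquad \big(T_t(z-g(y))\big)_i=\kappa t^L\quad\text{whenever }\lambda_i\ne0.\tag{3.2}$$
This set is closed under multiplication by scalars. We claim that, for small $t$,
$$\partial\Psi_t(z)\subset\operatorname{span}C_t(z)\quad\text{if }\|z\|<2\text{ and }\Psi_t(z)=t^L.\tag{3.3}$$

Let $\Psi_t$ be differentiable at a point $z'$ near $z$, with gradient $T_t\lambda$, and let $y$ be a maximizer for $\Psi_t(z')$. The inequality
$$\Psi_t(g(y')+v)\ge\min_i(T_tv)_i\qquad(y'\in\Omega,\ v\in\mathbb R^m)$$
is an equality at $y'=y$, $v=z'-g(y)$. Varying $y'$ gives $\nabla g(y)^*T_t\lambda=0$. Varying $v$ gives $\langle\lambda,e\rangle\ge\min_{i\in I}e_i$ for all $e\in\mathbb R^m$, where $I$ is the set of indices attaining the minimum. Thus $\lambda$ is a probability vector supported in $I$. By compactness, every limit of such gradients as $z'\to z$ satisfies (3.2) with $\kappa=1$. Now (3.3) follows from [6, Theorem 2.5.1].

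Take $x$ with $\|g(x)\|\le1/2$ and $g(x)\notin Z$, and let $z\in Z$ be nearest to $g(x)$. Then $\|z\|\le1$, and $z$ is the unique point of $Z$ nearest to $w:=(z+g(x))/2$. Let $z_t=g(x_t)$ be a point of $Z_t$ nearest to $w$. By (a) and (b), $z_t\to z$. In particular $x_t$ is interior to $\Omega$ for small $t$.

The point $x_t$ locally minimizes $\|w-g(\cdot)\|^2$ subject to $\Psi_t\circ g\le t^L$, and $t^L$ is not a critical value. The multiplier rule and the chain rule [6, Theorems 6.1.1 and 2.3.10], together with (3.3), give $\eta\in\operatorname{span}C_t(z_t)$ such that $\nabla g(x_t)^*(w-z_t-\eta)=0$. The vector $w-z_t-\eta$ belongs to $C_t(z_t)$: take $y=x_t$ and $\kappa=0$. Therefore
$$w-z_t\in\operatorname{span}C_t(z_t).\tag{3.4}$$

*Step 3: the case $m\le n$.* For each $t$, the set $E_t$ of points $z'$ with $\operatorname{span}C_t(z')=\mathbb R^m$ is finite. Otherwise it contains a $C^1$ arc $z'(s)$ with nonzero velocity. After shortening the arc, we can select a basis $\eta^1,\dots,\eta^m$ in $C_t(z'(s))$ for which the points $y_j(s)$ in (3.2) are $C^1$, while $\kappa_j$ and the support of $\lambda^j$ are constant. Differentiating the second part of (3.2) gives
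$$\langle\eta^j,\dot z'\rangle=\langle\nabla g(y_j)^*\eta^j,\dot y_j\rangle=0\qquad(j=1,\dots,m),$$
a contradiction. Thus $\{(t,z')\mid 0<t<1,\ z'\in E_t\}$ has dimension at most one, and the set $E$ of cluster points of $E_t$ as $t\downarrow0$ is finite.

If $z\in E$, apply Lemma 2.1 to $h=\|g(\cdot)-z\|^2$ without constraints. This gives (3.1).

If $z\notin E$, then (3.4) allows us to write $4(w-z_t)=\sum_{j=1}^{m-1}\eta^j$ with $\eta^j\in C_t(z_t)$, for small $t$. Let $y_j,\lambda^j,\kappa_j$ be the associated data. Along some sequence $t\downarrow0$, the numbers $\kappa_j$ and the supports $I_j$ of $\lambda^j$ are constant. In the $M=m(n+1)$ variables $(x',z',y_1',\dots,y'_{m-1})$ consider
$$h:=\|g(x')-z'\|^2,\qquad \varphi_{ij}:=\big(T_t(z'-g(y'_j))\big)_i-\kappa_jt^L\quad(i\in I_j).\tag{3.5}$$
The point $(x,z_t,y_1,\dots,y_{m-1})$ satisfies $\varphi=0$ and lies in a fixed ball. With multipliers $\lambda_i^j$, the vector $G$ of Lemma 2.1 has the following blocks:

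- its $y_j'$-blocks vanish, by (3.2);
- its $z'$-block is $-2(g(x)-z_t)+4(w-z_t)$, which tends to $0$;
- its $x'$-block tends to $2\nabla g(x)^*(g(x)-z)$.

Since $M+1\le(n+3)\mu$, Lemma 2.1 applies with $D=2d$ and $\varepsilon=\|g(x)-z\|^2$. It yields (3.1).

*Step 4: the case $m>n$.* By (3.4) there are $\eta^1,\dots,\eta^n\in C_t(z_t)$ such that
$$4\nabla g(x_t)^*(w-z_t)=\sum_{j=1}^n\nabla g(x_t)^*\eta^j.$$
Use (3.5) with $j=1,\dots,n$, and substitute $z'=g(y_0')$. There are now $M=n(n+2)$ variables, so again $M+1\le(n+3)\mu$. At $y_0'=x_t$ the corresponding block of $G$ is
$$\nabla g(x_t)^*\big[-2(g(x)-z_t)+4(w-z_t)\big]\to0,$$
and the other blocks are as before. Lemma 2.1 again gives (3.1).

In both cases the lemma is applied to a finite list of systems that does not depend on $x$. Its constants can therefore be chosen uniformly. The requirement $\varepsilon<\varepsilon_0$ holds for all $x$ near $\bar x$. □

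**Theorem 3.2** *Under (A1)–(A3), the map $\mathcal S$ is calm of order $(32d)^{-(n+3)\mu}$ at $(\bar p,\bar x)$.*

**Proof.** Put $\psi(x):=\operatorname{dist}(g(x),Z)^{1/B}$ and $\delta:=c/(2B)$, with $c$ from Theorem 3.1. For $x$ near $\bar x$, Ekeland's principle [8] gives a point $\hat x$ with $\|\hat x-x\|\le\psi(x)/\delta$ that minimizes $\psi+\delta\|\cdot-\hat x\|$.

Suppose $g(\hat x)\notin Z$, and let $z\in Z$ be nearest to $g(\hat x)$. Then $\hat x$ also minimizes $\|g(\cdot)-z\|^{1/B}+\delta\|\cdot-\hat x\|$. The gradient of the first term at $\hat x$ therefore has norm at most $\delta$. By (3.1) its norm is at least $c/B=2\delta$, a contradiction.

Hence $g(\hat x)\in Z$, and (A2) gives
$$\operatorname{dist}(x,\mathcal S(\bar p))\le\delta^{-1}\operatorname{dist}(g(x),\mathcal F(\bar p))^{1/B}.$$
If $x\in\mathcal S(p)$ with $p$ near $\bar p$, then (A3) gives $\operatorname{dist}(g(x),\mathcal F(\bar p))\le\ell\operatorname{dist}(p,\bar p)$. □

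**Remark 3.3** (a) Suppose $g$ is $C^1$, the front is closed around $g(\bar x)$, and $\bar x\notin\operatorname{int}\mathcal S(\bar p)$. Then the constant in [5, (3.2)] is zero.

Indeed, the range of $H(\bar p,\cdot)$ misses $\varepsilon\mathbf 1$ for every $\varepsilon>0$, so this map is not metrically regular at $(\bar x,0)$. The coderivative criterion [15, Theorem 4.18] gives unit Fréchet normals $\eta_l$ to $\mathcal F(\bar p)$ at points $z_l\to g(\bar x)$ with $\nabla g(\bar x)^*\eta_l\to0$. Take $x_l\to\bar x$ outside $\mathcal S(\bar p)$. Then $\nabla g(x_l)^*\eta_l$ tends to zero and belongs to the Fréchet coderivative at $(x_l,z_l-g(x_l))$, evaluated at $-\eta_l$. The alignment condition in [5, (3.2)] holds automatically, because $z_l-g(x_l)\to0$.

(b) Condition (A2) cannot be omitted. Given $g$ as in (A1), introduce a parameter $p=(x,z)$ for each $x\notin\mathcal S(\bar p)$ and $z\in\mathcal F(\bar p)$. Place it at distance $\|g(x)-z\|$ from $\bar p$, and measure all other distances through $\bar p$. Obtain $f(p,\cdot)$ from $g$ by changing the value at $x$ to $z$. The front is unchanged, (A3) holds, and $x\in\mathcal S(p)$. Calmness of any positive order for this family implies (A2).

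We turn to the lower bound. In both examples $P=[0,1]$, $\bar p=0$, and $W,\omega$ are as in Lemma 2.3. The objective is built by Lemma 2.2 and has degree at most $2q+6$ in $x$. Since it is polynomial in $(p,x)$, condition (A3) holds as soon as $\mathcal F(p)\subset\mathcal F(0)+p\,\mathbb B$.

**Example 3.4** *Let $m\ge2$, $\binom\nu2\ge m$ and $n=\nu+m-1+r$. There is a problem satisfying (A1)–(A3) such that each front is the graph of a Lipschitz function on $\mathbb R^{m-1}$, the point $\bar x$ is isolated in $\mathcal S(0)$, and $\mathcal S$ is not calm of any order above $q^{-mr}$.*

Put $k=m-1$. For $(u,y)\in\mathbb R^k\times\mathbb R^r$ define
$$\Phi_0:=\sum_{i=1}^{r}(y_i^q-y_{i+1})^2\quad\text{with }y_{r+1}:=u_1^2,$$
$$\Phi_j:=W(u_j,y)+u_{j+1}^2\quad(1\le j<k),\qquad \Phi_k:=W(u_k,y)+p.$$
Their lower envelope is
$$V_p(u):=\min_{j,y}\Phi_j=\min\{0,\ u_2^2-\omega(u_1),\ \dots,\ u_k^2-\omega(u_{k-1}),\ p-\omega(u_k)\}.$$
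Replacing $\omega$ by $\max\{\omega,0\}$ does not change this expression. By Lemma 2.3, $V_p$ is therefore Lipschitz on $\mathbb R^k$, uniformly in $p$. Let $\Lambda$ exceed its Lipschitz constant for the $\ell_1$-norm, and take the $m$ sheets
$$g^j(p,u,y):=\Big(u_1,\dots,u_k,\ \Phi_j-\Lambda\sum_iu_i\Big),\qquad j=0,\dots,k.$$
Since $\Phi_j\ge-1/4$, an upper bound on all components bounds $u$, then $\Phi_j$, then $y$. So (A1) holds.

The function $V_p(u)-\Lambda\sum_iu_i$ is strictly decreasing in each variable. Every point of its graph is a value of some sheet, and all other values lie above the graph. Hence this graph is $\mathcal F(p)$. It is closed, and $|V_p-V_0|\le p$, so (A2) and (A3) hold.

Let $\bar x$ be the origin of a copy of sheet $0$. Since $\Phi_0\ge0\ge V_p$, a point $(u,y)$ of this sheet is efficient exactly when
$$\Phi_0(u,y)=0,\qquad \omega(u_j)\le u_{j+1}^2\quad(1\le j<k),\qquad\omega(u_k)\le p.\tag{3.6}$$
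For $p=0$ and small $u$, (2.2) forces $u_k=0$, then $u_{k-1}=0$, and so on. Finally $\Phi_0=0$ gives $y=0$. Thus $\bar x$ is an isolated point of $\mathcal S(0)$.

For small $\tau>0$ put
$$y_i=\tau^{q^{i-1}},\qquad u_1=\tau^{q^r/2},\qquad u_{j+1}=\sqrt2\,u_j^{q^r},\qquad p=2u_k^{2q^r}.$$
By (2.2), this point satisfies (3.6). It tends to $\bar x$, its distance from $\mathcal S(0)$ is at least $y_1=\tau$, and $p$ is a constant multiple of $\tau^{q^{mr}}$. This proves the assertion. □

In Example 3.4 each sheet spends $m-1$ variables on parametrizing the front, which is wasteful when $m$ is comparable to $n$. In the next example each competing sheet has to match only a small block of the objectives.

**Example 3.5** *Let $2\le b\le k$, $m=k+b+1$, $\binom\nu2\ge k+1$ and*
$$n-\nu\ge\max\{k,\ r+1+\lceil k/b\rceil\}.$$
*There is a problem satisfying (A1)–(A3) such that $\mathcal F(p)$ is independent of $p$ and $\mathcal S$ is not calm of any order above $q^{-(k-1)r}$.*

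Partition $\{1,\dots,k\}$ into its $b$ residue classes modulo $b$. Index the objectives by the numbers $i=1,\dots,k$, by the classes $I$, and by one further symbol $*$. We use $k+1$ sheets.

The *main sheet* $g^0(u)$, $u\in\mathbb R^k$, has components
$$z_i=u_i,\qquad z_I=-\sum_{i\in I}u_i,\qquad z_*=4k\|u\|^2.$$

For $1\le j<k$, let $I$ be the class of $j+1$ and put $I':=I\setminus\{j+1\}$. Note that $j\notin I$. The *competing sheet* $g^j$ has variables $a,v\in\mathbb R$, $y\in\mathbb R^r$ and $(w_i)_{i\in I'}$. Its components are
$$z_j=a^2,\qquad z_i=w_i\ \ (i\in I'),\qquad z_I=W(a,y)-\sum_{i\in I'}w_i,\qquad z_*=v^2,$$
and all its other components equal $-v$.

The *last sheet* is $g^k(p,u_1,\dots,u_{k-1}):=g^0(u_1,\dots,u_{k-1},p)$. Let $\bar x$ be the origin of a copy of it.

The main and last sheets are coercive because of $z_*$. On a competing sheet, an upper bound on the components bounds $a$ and $v$, then $w$ and $W$, then $y$. So (A1) holds. The image of the last sheet is contained in that of the main sheet. Hence $\mathcal F(p)$ is a fixed set $\mathcal F$, and (A3) holds.

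We record three facts.

1. If $g^0(u')\le g^0(u)$, then $u'=u$. This follows by comparing the components $z_i$ and $z_I$.

2. If a value of the competing sheet $g^j$ is at most $g^0(u)$, then $a^2\le u_j$ and $u_{j+1}\le\omega(a)$. For the second inequality, note that $w_i\le u_i$ on $I'$, so the component $z_I$ gives $W(a,y)\le-u_{j+1}$.

3. If $0<u_j\le1/16$ and $u_{j+1}\le0$, then $g^0(u)$ is strictly dominated. On sheet $j$ take $a=\sqrt{u_j/2}$, a point $y$ with $W(a,y)=-\omega(a)<0$, and
$$w_i=u_i-\frac{\omega(a)}{2k},\qquad v=\tfrac32\sqrt k\,\|u\|>\|u\|_1.$$
Every component is then smaller than the corresponding component of $g^0(u)$.

If a value of a competing sheet is at most $0$, then $a=v=0$, $w\le0$ and $0\le W(0,y)\le\sum w_i$. That value is therefore $0$. Together with fact 1, this shows that $\bar x\in\mathcal S(0)$.

Now consider the last sheet near its origin at $p=0$, so that $u_k=0$. By facts 1 and 2, all points with $u_1,\dots,u_{k-1}<0$ are efficient. If some $u_j>0$, fact 3 applies to the largest such $j$, and the value lies outside $\operatorname{cl}\mathcal F$. Near $\bar x$, both sets in (A2) thus equal the closed negative orthant of this sheet. So (A2) holds.

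Finally, for small $\tau>0$ put
$$u_1=\tau,\qquad u_{j+1}=3u_j^{q^r}\quad(1\le j<k),\qquad p=u_k.$$
If $a^2\le u_j$, then $\omega(a)\le2u_j^{q^r}<u_{j+1}$ by (2.2). Facts 1 and 2 show that $g^0(u)\in\mathcal F$. The corresponding point of the last sheet belongs to $\mathcal S(p)$, tends to $\bar x$, and is at distance at least $\tau$ from $\mathcal S(0)$. Since $p$ is a constant multiple of $\tau^{q^{(k-1)r}}$, the assertion follows. □

It remains to choose the parameters.

**Theorem 3.6** *Let $m\ge2$, $n\ge50$, $d\ge10$ and $q:=\lfloor d/2\rfloor-3$. Then*
$$q^{(n-7\sqrt n)\mu}\le N(m,n,d)\le(32d)^{(n+3)\mu}.$$
*In particular,*
$$\frac{\log N(m,n,d)}{n\min\{m,n\}\log d}\to1\qquad\text{as }n,d\to\infty,\text{ uniformly in }m\ge2.$$
*If only problems with closed fronts are admitted, the corresponding infimum is still at least $q^{m'(n-m'-3\sqrt n)}$ for every integer $m'$ with $2\le m'\le\min\{m,n/2\}$.*

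**Proof.** The upper bound is Theorem 3.2. For the lower bounds, note that $q\ge2$ and $2q+6\le d$. Repeating an objective does not change $\mathcal S$ and preserves (A1)–(A3) and closedness of the front. So it suffices to use at most $m$ objectives. Put $\sigma:=\lceil\sqrt n\rceil$ and $\nu:=2\sigma$. Then $\binom\nu2\ge n+1$.

Example 3.4 with $m'$ objectives allows
$$r=n-2\sigma-m'+1\ge n-m'-3\sqrt n,$$
provided this number is positive. This proves the assertion on closed fronts. Taking $m'=m$ also proves the lower bound for $N$ when $m\le4\sqrt n$.

Let $m>4\sqrt n$, so that $\mu>4\sqrt n$. In Example 3.5 take
$$b=\lceil\mu/\sigma\rceil,\qquad k=\min\{\mu-b-1,\ n-2\sigma\},\qquad r=n-3\sigma-1.$$
Since $\sqrt n>7$, we have
$$k-1\ge\mu\,(1-3/\sqrt n),\qquad r\ge n\,(1-4/\sqrt n).$$
Moreover $2\le b\le k$, $k+b+1\le m$ and $\lceil k/b\rceil\le\sigma$, so all the size conditions of the example hold. Finally, $(k-1)r\ge(n-7\sqrt n)\mu$. □

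Under the original closedness hypothesis of [5], Theorem 3.6 thus gives the optimal order $d^{-(1+o(1))mn}$ as $n,d\to\infty$ with $m=o(n)$. For closed fronts and larger $m$ it determines the logarithm of the optimal order only up to an asymptotic factor of at most four. We leave the exact constant in that case open.

## References

[1] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[2] E. M. Bednarczuk, Upper Hölder continuity of minimal points, J. Convex Anal., 9 (2002), 327–338.

[3] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim., 18 (2007), 556–572.

[5] T. D. Chuong, A. Y. Kruger and J.-C. Yao, Calmness of efficient solution maps in parametric vector optimization, J. Global Optim., 51 (2011), 677–688.

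[6] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, Ann. Polon. Math., 87 (2005), 51–61.

[8] I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), 324–353.

[9] M. I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl., 36 (1982), 387–407.

[10] X.-F. Hu and X.-W. Xue, Upper Hölder continuity of parametric vector optimization problems, J. Inequal. Appl., 2016, article 314.

[11] G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim., 23 (2013), 241–255.

[12] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar., 38 (1999), 213–221.

[13] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier, 48 (1998), 769–783.

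[14] G. Li, B. S. Mordukhovich, T. T. A. Nghia and T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, Math. Program., 168 (2018), 313–346.

[15] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation. I: Basic Theory, Springer, Berlin, 2006.

[16] A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, Appl. Math. Comput., 24 (1987), 101–113.

[17] T. S. Pham, X. D. H. Truong and J.-C. Yao, The global weak sharp minima with explicit exponents in polynomial vector optimization problems, Positivity, 22 (2018), 219–244.
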